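# OPTIMAL RATES, UP TO LOGARITHMS, FOR THE PERIOD OF A PERIODIC POISSON INTENSITY WITH UNKNOWN FRACTAL SINGULARITIES

Claude

*Autonomous unpublished manuscript*

**Abstract.** One realization of a periodic Poisson process is observed on $[0,n]$. The period lies in a known compact interval. The shape of the intensity is unknown, may be unbounded, and has first harmonic bounded away from zero. We suppose that at each small scale $h$ it has singularities of order $\beta-1$ in about $h^{-d}$ intervals of length $h$, where $0\le d\le1$ and $d<\beta<(3+d)/2$. For all these classes we determine the minimax rate for the period, up to a power of $\log n$. The rate is the best of three, which come from a thresholded derivative estimator, from close pairs of points and from close triples. Each is strictly the best on an open set of parameters. Ignorance of the shape costs a power of $n$ exactly when $d>0$. One estimator attains all the rates, using tests that are valid for every locally integrable periodic intensity.

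*Mathematics Subject Classification:* 60G55, 62G05, 62G20.

*Keywords and Phrases:* periodic Poisson process, period, derivative estimator, singular intensity, minimax rate, coincidences.

## 1. Introduction

We study how accurately the period of a Poisson intensity can be estimated when the intensity has no square integrable derivative. A Poisson process $N$ is observed on $[0,n]$, $n$ an integer, and its intensity is

$$\lambda(t)=f(\theta t),\qquad \theta=1/\tau\in[1,\theta_+].\tag{1.1}$$

The bound $\theta_+>1$ is known. The *shape* $f\ge0$ is 1-periodic, locally integrable and unknown. Put

$$A_h(x)=\int_x^{x+h}f,\qquad D_h(x)=A_h(x)-A_h(x-h).\tag{1.2}$$

For known $\tau$, Mangku, Syamsuri and Herniwati [13] estimate $\lambda'$ by a difference of two kernel estimators. They prove consistency at points of differentiability when $h\to0$ and $nh^3\to\infty$. With the uniform kernel, the mean of their estimator is essentially a multiple of $D_h/h^2$. We show that, when this quantity blows up according to a power law, the height and the number of its peaks determine how well an unknown $\tau$ can be estimated.

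The period has been estimated by the periodogram (Vere-Jones [17]) and by nonparametric methods (Helmers and Mangku [8], Belitser, Serra and van Zanten [2]). The regular rate is $n^{-3/2}$. For smooth signals in Gaussian noise, ignorance of the shape does not affect this rate ([7], [3], [14]). For a *known* shape, a jump improves the rate to $n^{-2}$, and isolated cusps and poles have rates of their own ([9], [12], [5]). We know of no published result giving the minimax rate when the shape is unknown and has a fractal set of singularities. Theorems 2.1 and 2.2 give it, up to logarithms, for the classes defined in Section 2.

Several ingredients have earlier sources.

- The classes follow the intermittency model of Frisch, Sulem and Nelkin [6], and our prior resembles Jaffard's lacunary series [10].
- The use of an estimated derivative as a score goes back at least to Stone [15].
- The coincidence statistic is a variant of the two-sample statistic of [4].
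- Small counts play a related role in the lower bounds of Valiant [16] and in sparse Poisson detection [1].
- For $d=1$, the exponent $\rho_1$ below is the one suggested by the Gaussian time-delay theory of Knapp and Carter [11].

## 2. The estimator and the main results

Write $e(x)=\exp(2\pi\sqrt{-1}\,x)$ and $f_1=\int_0^1e(-x)f(x)\,dx$. Norms of periodic functions are taken over one period. Fix

$$0\le d\le1,\qquad d<\beta<(3+d)/2.\tag{2.1}$$

For $M\ge2$, let $\mathcal F(\beta,d,M)$ consist of the shapes with $\int_0^1f\le M$ and $|f_1|\ge1/M$ such that, for every $h=2^{-j}$ with integer $j\ge M$:

- **(S1)** $\|D_h\|_\infty\le j^Mh^\beta$.
- **(S2)** $\|D_h\|_2^2\le j^Mh^{2\beta+1-d}$.
- **(S3)** With $\gamma_h=j^{-M}h^\beta$, the set $E_h=\{x\in[0,1):|D_h(x)|\ge\gamma_h\}$ has measure at least $j^{-M}h^{1-d}$.

A jump has $(\beta,d)=(1,0)$. An isolated cusp or pole $|x|^{\beta-1}$ has $d=0$. Brownian scaling corresponds to $(3/2,1)$. The restriction $d<\beta$ reflects integrability of $f$, and $2\beta-d<3$ excludes a square integrable derivative. By Lemma 5.1, each class is nonempty for large $M$.

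For integers $k\ge1$ put

$$b=\max(\beta,2\beta-1),\qquad a_k=k\beta-d,\qquad b_k=\max(a_k,\,2a_k-k+1),$$

and define

$$\rho_1=\frac{2+d}{2b},\qquad \rho_2=\frac2{b_2},\qquad \rho_3=\frac3{b_3},\qquad \rho=\max(\rho_1,\rho_2,\rho_3).\tag{2.2}$$

We now construct the estimator. Let $n\ge3$, $L=\lfloor n/3\rfloor$ and $\ell=(\log n)^2$. For a trial frequency $\nu\in[1,\theta_+]$ consider the disjoint blocks

$$B_0=[0,L/\theta_+),\qquad B_1=[L/\nu,2L/\nu),\qquad B_2=[2L/\nu,3L/\nu).$$

The *phase* of a point $t$ is $\nu t$ modulo 1. For $h=2^{-j}$ with $2\le j\le\ell$, let $N_i(x)$ count the points in $B_i$ whose phase lies in the arc $[x,x+h)$. We apply the following tests, the last two for all these $h$.

**Fourier tests.** For integers $0<|q|<L$ let $J_q=\int_{B_1}e(-(1+q/L)\nu t)\,N(dt)$. Reject $\nu$ if $|J_q|>2\sqrt{\ell N(B_1)}$.

**Derivative tests.** Let $\hat D(x)=N_0(x)-N_0(x-h)$. Up to a factor, this is the derivative estimator of [13] with uniform kernel, computed at the trial period. For $r=1,\dots,n$ put

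$$s(x)=\operatorname{sign}(\hat D(x))\,\mathbf I(|\hat D(x)|\ge r),\qquad w(y)=\frac1h\int_{\mathbf R}s(x)K_h(y-x)\,dx,$$

where $K_h(y)=(1-|y|/h)_+$. Note that $|w|\le1$. Reject $\nu$ if $|V|>\sqrt{2\ell W}$, where

$$V=\int_{B_1}w(\nu t)N(dt)-\int_{B_2}w(\nu t)N(dt),\qquad W=\int_{B_1\cup B_2}|w(\nu t)|N(dt).$$

**Coincidence tests.** For $k=2,3$ put

$$I_k(x)=\mathbf I(N_1(x)+N_2(x)=k),\qquad Z_k(x)=\big((N_1(x)-N_2(x))^2-k\big)I_k(x).$$

Reject $\nu$ if $T_k>6\sqrt{\ell G_k}$, where

$$T_k=\frac1h\int_0^{1-h}Z_k(x)\,dx,\qquad G_k=\frac1h\int_0^{1-h}I_k(x)\,dx.$$

Let $\mathcal C_n$ be the set of frequencies that no test rejects. Set $\hat\tau_n=1/\sup\mathcal C_n$, with $\hat\tau_n=1$ if $\mathcal C_n$ is empty. The construction does not involve $\beta$, $d$ or $M$.

**Theorem 2.1. (Coverage and rate of convergence)**

(i) *For every locally integrable intensity of the form (1.1),*
$$\mathbf P(\theta\in\mathcal C_n)\ge1-7n\ell e^{-\ell}.$$

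(ii) *Assume (2.1). For each $M$ there is a constant $C$ such that, with probability tending to one uniformly over $f\in\mathcal F(\beta,d,M)$ and $\theta\in[1,\theta_+]$,*
$$|\nu-\theta|\le n^{-1-\rho}(\log n)^C\quad\text{for all }\nu\in\mathcal C_n\text{ with }\nu\ge2\theta/3.$$
*Consequently the same bound holds for $|\hat\tau_n-\tau|$.*

Some restriction like $\nu\ge2\theta/3$ is necessary, because multiples of $\tau$ are also periods.

**Theorem 2.2. (Minimax lower bound)**

*Assume (2.1). There are $M_0$ and $C$ such that, for $M\ge M_0$,*

$$\liminf_{n\to\infty}\ \inf_{\tilde\tau_n}\ \sup_{f\in\mathcal F(\beta,d,M),\ \theta\in[1,\theta_+]}\mathbf P\Big(|\tilde\tau_n-\tau|\ge n^{-1-\rho}(\log n)^{-C}\Big)\ge\frac13,$$

*where the infimum is over all estimators.*

**Theorem 2.3. (The cost of not knowing the shape)**

*Assume (2.1), and allow estimators to depend on $f$. Then some estimator satisfies the error bound of Theorem 2.1(ii) with $\rho$ replaced by $\rho^*=1/(b-d)$, and Theorem 2.2 holds with the same replacement. We have $\rho=\rho^*$ if $d=0$, and $\rho<\rho^*$ if $d>0$.*

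Here are some values, with $\rho$ in bold.

| $(\beta,d)$ | $\rho_1$ | $\rho_2$ | $\rho_3$ | $\rho^*$ |
|---|---|---|---|---|
| $(1,0)$ | **1** | 2/3 | 3/4 | 1 |
| $(3/2,1)$ | **3/4** | 2/3 | 3/5 | 1 |
| $(9/8,1)$ | 6/5 | **4/3** | 12/11 | 4 |
| $(1/2,1/4)$ | 9/4 | **8/3** | 12/5 | 4 |
| $(2/3,1/5)$ | 33/20 | 30/19 | **5/3** | 15/7 |

In the first two rows $\|D_h\|_2$ has the same order, so $L_2$ smoothness alone does not determine the rate. Triples are strictly the best exactly on the triangle $d>0$, $(3+4d)/6<\beta<(2+d)/3$. By Theorem 2.2, coincidences of higher order cannot improve the exponent.

The exponents can be read informally as follows.

- Peaks of $D_h$ are individually visible down to $h=n^{-1/b}$, a scale at which $nh^3\to0$. Averaging over $h^{-d}$ peaks gives phase accuracy $h^{1+d/2}=n^{-\rho_1}$.
- At finer scales the peaks produce about $n^kh^{a_k}$ close $k$-tuples, while a constant background produces $n^kh^{k-1}$. The excess is detectable when $n^kh^{b_k}$ is large.

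## 3. Some technical lemmas

Constants $c,C>0$ depend only on $\beta,d,M,\theta_+$. We write $X\lesssim Y$ if $X\le(\log n)^CY$ for large $n$. We put $\Gamma=(\log n)^\kappa$, where $\kappa$ is a large constant chosen last. The exponents hidden in $\lesssim$ never depend on $\kappa$.

Let $\beta_0=\min(\beta,1)$, so that $b=2\beta-\beta_0$. By (2.1), $\beta<2$ and $0<b-d<2$. Call a dyadic $h$ *admissible* if $n^{-\rho^*}\le h\le2^{-M}$. For large $n$ every admissible $h$ is used in the tests.

**Lemma 3.1. (The exponents)**

(i) *$b_k\ge kb-d$ for all $k$.*

(ii) *If $\rho_k>\rho_1$ for $k=2$ or $3$, then $\beta_0\rho_1>1$.*

(iii) *$\rho\le\rho^*$, with equality if and only if $d=0$.*

**Proof:** If $\beta\le1$, then $b_k\ge a_k=kb-d$. If $\beta>1$, then $b_k\ge2a_k-k+1=kb+1-2d\ge kb-d$. This gives (i).

If $\rho_k>\rho_1$, then $(2+d)b_k<2kb\le2b_k+2d$, so $d>0$ and $b_k<2$. For $\beta\le1$ we get $\beta_0\rho_1=1+d/2>1$. For $\beta>1$ we get $2b+1-2d<2$, so $2b<2+d$ and $\rho_1>1$.

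Part (iii) follows from $(2+d)(b-d)=2b-d(2-b+d)$ and $\rho_k\le1/(b-d/k)$ for $k=2,3$. ∎

**Lemma 3.2. (Masses of short intervals)**

*Let $f\in\mathcal F(\beta,d,M)$. For $0<h\le1/2$ and $k=2,3$,*

$$\|A_h\|_\infty\le Ch^{\beta_0}\log^C(1/h),\qquad \|A_h\|_k^k\le C(h^k+h^{a_k+1})\log^C(1/h).\tag{3.1}$$

*If $\kappa$ and $n$ are large, $h$ is admissible, $|u|\le4h/\Gamma$ and $|h'-h|\le h^2/L$, then*

$$|A_{h'}(x+u)-A_h(x)|\le\gamma_h/16\quad\text{for all }x.\tag{3.2}$$

**Proof:** We have $2A_g(x)=A_{2g}(x)-D_g(x+g)$. Iterating, for dyadic $u<h\le1$,

$$\frac{A_u(x)}u=\frac{A_h(x)}h-\sum_{u\le g<h}\frac{D_g(x+g)}{2g},\tag{3.3}$$

where $g$ runs over dyadic numbers. By (S1) and (S2), $\|D_g\|_k^k\le Cg^{a_k+1}\log^C(1/g)$ for $k=2,3$. Take $h=1$ in (3.3), use $A_1\le M$, and take norms. This proves (3.1) for dyadic lengths, and monotonicity in the length gives the rest.

For dyadic $u<h$, (3.3) also gives

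$$|A_h(x+u)-A_h(x)|=|A_u(x+h)-A_u(x)|\le u\sum_{u\le g\le h}\frac{\|D_g\|_\infty}g\le C(uh^{\beta-1}+u^\beta)\log^C(1/u).$$

Summing over the binary digits of $|u|$, the left side is $\lesssim h^\beta\Gamma^{-\beta_0}$ for every $|u|\le4h/\Gamma$. By (3.1), also $|A_{h'}-A_h|\lesssim(h^2/n)^{\beta_0}\le h^\beta n^{-\beta_0}$. Since $h^\beta\lesssim\gamma_h$, (3.2) follows. ∎

We use Bernstein's inequality in the following form. If $\log\mathbf Ee^{zX}\le z^2v$ for $|z|\le1$, then

$$\mathbf P\big(|X|>2\sqrt{yv}+2y\big)\le2e^{-y},\qquad y>0.\tag{3.4}$$

It applies to $X=\int g\,dN-\int g\lambda$ with $v=\int g^2\lambda$, whenever $|g|\le1$.

The statistic $T_k$ is the average over $y\in[0,h)$ of $\sum_{i=0}^{1/h-2}Z_k(y+ih)$, whose terms involve disjoint arcs. The same holds for $G_k$. For any average $\bar X$ of bounded variables $X_y$, Hölder's inequality gives

$$\log\mathbf Ee^{z\bar X}\le\operatorname{average}_y\ \log\mathbf Ee^{zX_y}.\tag{3.5}$$

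**Lemma 3.3. (Uniform deviations)**

*With probability tending to one uniformly over $f\in\mathcal F(\beta,d,M)$ and $\theta$, the following hold simultaneously for all $\nu,q,r,x,k$ and all admissible $h$. Each of $J_q$, $N(B_1)$, $\hat D(x)$, $V$ and $W$, written as $\int g\,dN$, satisfies*

$$\Big|\int g\,dN-\int g\lambda\Big|\lesssim\Big(\int|g|\lambda\Big)^{1/2}+1.\tag{3.6}$$

*Moreover,*

$$|T_k-\mathbf ET_k|+|G_k-\mathbf EG_k|\lesssim(\mathbf EG_k)^{1/2}+1.\tag{3.7}$$

**Proof:** First fix the parameters. By (3.4), inequality (3.6) fails with probability $O(e^{-\ell})$. For $V$ and $W$ we condition on the points in $B_0$.

Since $|Z_k|\le6I_k$, we have $\log\mathbf Ee^{z(Z_k-\mathbf EZ_k)/6}\le z^2\mathbf EI_k$ for $|z|\le1$, and likewise with $I_k$ in place of $Z_k$. Independence, (3.5) and (3.4) show that (3.7) fails with probability $O(e^{-\ell})$.

As $\ell/\log n\to\infty$, a union bound covers all $q,r,k,h$ and all $(\nu,x)$ in a grid of mesh $n^{-Q}$, for any fixed $Q$. We may also assume $N[0,n]\le Cn$.

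For a grid point $(\nu,x)$, call a time $t$ *critical* if $\nu t$ is within $2n^{1-Q}$ of $L$, $2L$ or $3L$, or within that distance of $x$ or $x\pm h$ modulo 1. For large $Q$, (3.1) shows that the critical times have $\lambda$-mass at most 1. We may therefore assume that every critical set contains at most $C\ell$ points.

Now move the parameters to the nearest grid point. Noncritical points keep their block and their contribution to $\hat D(x)$. The function $\hat D(\cdot)$, and the noncritical parts of $N_1(\cdot)$ and $N_2(\cdot)$, change only on a set of measure $Cn^{2-Q}$. Thus $w$, which is $2/h$-Lipschitz, changes uniformly by at most $Cn^{2-Q}/h$. Each critical point changes each statistic by at most a constant.

For large $Q$, every statistic therefore changes by at most $C\ell$. By the same estimates, the integrals against $\lambda$ and the expectations change by at most $C$. ∎

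## 4. Proof of Theorem 2.1

The theorem follows from the four lemmas of this section. The first proves part (i).

**Lemma 4.1. (Level of the tests)**

*The true frequency is rejected with probability at most $7n\ell e^{-\ell}$.*

**Proof:** Let $\nu=\theta$. Given the phases of the points in $B_1$, their cycle numbers $\lfloor\nu t\rfloor$ are independent and uniform on $L$ consecutive integers. The terms of $J_q$ are then independent, centred and of modulus 1. By Hoeffding's inequality, each Fourier test rejects with probability at most $4e^{-\ell}$.

Next condition on the points in $B_0$ and on the phases of the points in $B_1\cup B_2$. The latter points are assigned to the two blocks by independent fair coins. Hence each derivative test rejects with probability at most $2e^{-\ell}$.

Under the same conditioning, $Z_k(x)$ is centred, has range at most 8, and vanishes if $I_k(x)=0$. Hoeffding's lemma and (3.5) bound the conditional value of $\log\mathbf Ee^{zT_k}$ by $8z^2G_k$. So each coincidence test rejects with probability at most $e^{-\ell}$.

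There are at most $2L$, $n\ell$ and $2\ell$ tests of the three kinds. Summing gives the bound. ∎

From now on we work on the event of Lemma 3.3, with $\kappa$ and $n$ large and $\nu\ge2\theta/3$. Put

$$\varepsilon=1-\theta/\nu,\qquad \eta=L\varepsilon,\qquad h'=(1-\varepsilon)h,\qquad x_l=x-\varepsilon(l+x).$$

Thus $\eta$ is the drift in phase from $B_1$ to $B_2$. The set $\{t:\nu t\in[l+x,l+x+h)\}$ has $\lambda$-mass $A_{h'}(x_l)/\theta$. For $0\le l<3L$ and $0\le x\le1$ we have $|x_l-x|\le3|\eta|$. If $h$ is admissible and $h\ge\Gamma|\eta|$, then (3.2) yields

$$|D_{h'}(x+u)-D_h(x)|\le\gamma_h/8\qquad\text{for }|u|\le3|\eta|.\tag{4.1}$$

**Lemma 4.2. (Power of the Fourier tests)**

*If $|\eta|\ge n^{-1/4}$, then $\nu$ is rejected.*

**Proof:** Let $q$ be a nonzero integer nearest to $-\eta$. Since $-1/2\le\varepsilon\le1-1/\theta_+$, we have $|q|<L$. Also $|q+\eta|\le1$.

Put $\xi=(1+q/L)\nu$, so that $(\xi-\theta)L/\nu=q+\eta$. The function $e(-x)f(x)-f_1$ has a bounded primitive, and $e(-(\xi-\theta)t)$ has variation at most $2\pi$ on $B_1$. Integration by parts gives

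$$\Big|\int_{B_1}e(-\xi t)\lambda(t)\,dt\Big|\ge\frac{L|f_1|}\nu\Big|\frac{\sin\pi(q+\eta)}{\pi(q+\eta)}\Big|-C\ge cn\min(1,|\eta|)-C.$$

This is at least $cn^{3/4}$. The deviation in (3.6) and the rejection threshold are both $\lesssim n^{1/2}$. ∎

**Lemma 4.3. (Power of the derivative tests)**

*Let $\eta_1=\big(2(\Gamma^3/n)^{1/b}\big)^{1+d/2}$. If $\eta_1\le|\eta|\le n^{-1/4}$, then $\nu$ is rejected.*

**Proof:** Let $h$ be the least dyadic number not below $\max\{\Gamma|\eta|,(\Gamma^3/n)^{1/b}\}$. It is admissible, and $nh^b\ge\Gamma^3$. According to which term attains the maximum, either $|\eta|/h\ge1/(2\Gamma)$ or $\eta^2\ge h^{2+d}$. In both cases

$$nh^{b-d-2}\eta^2\ge\Gamma/4.\tag{4.2}$$

*Step 1: the signs are correct.* Let $L_0=\lfloor L\nu/\theta_+\rfloor$ and $P=L_0/\theta$, so that $cn\le P\le n$. Then

$$\mathbf E\hat D(x)=\frac1\theta\sum_{l=0}^{L_0-1}D_{h'}(x_l)+O(1).$$

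By (3.6) and (3.1),

$$|\hat D(x)-\mathbf E\hat D(x)|\lesssim(nh^{\beta_0})^{1/2}\le\Gamma^{-3/2}nh^\beta.$$

With (4.1), this gives $|\hat D(x)-PD_h(x)|\le P\gamma_h/4$ for all $x$.

Since $P\gamma_h\to\infty$, we can choose an integer $r\in[P\gamma_h/2,\,3P\gamma_h/4]$. Let $S=\{x\in[0,1):s(x)\ne0\}$. Then

$$S\supset E_h,\qquad s(x)D_h(x)\ge\gamma_h/4\ \text{ on }S.\tag{4.3}$$

*Step 2: the drift is detected.* Let $H(z)=\int K_{h'}(y-z)f(y)\,dy$, so that $H'=D_{h'}/h'$. The ends of the blocks contribute $O(1)$ to the following integrals, and $x_{l+L}=x_l-\eta$. Therefore

$$\bar V:=\Big(\int_{B_1}-\int_{B_2}\Big)w(\nu t)\lambda(t)\,dt=\frac1{\theta h}\int_Ss(x)\sum_{l=L}^{2L-1}\big(H(x_l)-H(x_l-\eta)\big)dx+O(1).$$

By (4.1) and (4.3), every term $s(x)(H(x_l)-H(x_l-\eta))$ has the sign of $\eta$ and modulus at least $\gamma_h|\eta|/(8h')$.

Put $m=|S|/h$. By (S3), $m\gtrsim h^{-d}$. Using also $\|H\|_\infty\lesssim h^{\beta_0}$, we obtain

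$$|\bar V|+C\gtrsim nmh^{\beta-1}|\eta|,\qquad\int_{B_1\cup B_2}|w(\nu t)|\lambda(t)\,dt\lesssim nmh^{\beta_0}+1.$$

Let $X=nmh^{b-2}\eta^2$. By (4.2), $X\gtrsim\Gamma$. The quantity $nmh^{\beta-1}|\eta|$ equals $(X\cdot nmh^{\beta_0})^{1/2}$, and it is also at least $X$. For large $\kappa$, (3.6) now gives $|V|>\sqrt{2\ell W}$. ∎

**Lemma 4.4. (Power of the coincidence tests)**

*Let $k\in\{2,3\}$ satisfy $\rho_k>\rho_1$, and put $\eta_k=(\Gamma^7/n^k)^{1/b_k}$. If $\eta_k\le|\eta|\le\eta_1$, then $\nu$ is rejected.*

**Proof:** Let $h$ be the least dyadic number not below $\Gamma|\eta|$. It is admissible by Lemma 3.1(iii). Define the periodic function

$$\alpha(z)=\frac1\theta\sum_{l=L}^{2L-1}A_{h'}(z-\varepsilon l).$$

For $0\le x\le1-h$ and $z=(1-\varepsilon)x$, the counts $N_1(x)$ and $N_2(x)$ are independent Poisson variables with means $\mu_1=\alpha(z)$ and $\mu_2=\alpha(z-\eta)$.

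By (3.1), $\alpha\lesssim nh^{\beta_0}$. Since $|\eta|\le\eta_1$, Lemma 3.1(ii) gives $\alpha\le1$ for large $n$. Conditioning on $N_1(x)+N_2(x)=k$, we find

$$\mathbf EZ_k(x)=e^{-\mu_1-\mu_2}(\mu_1+\mu_2)^{k-2}(\mu_1-\mu_2)^2\ge e^{-2}|\mu_1-\mu_2|^k.$$

Also $\mathbf EI_k(x)\le(\mu_1+\mu_2)^k$.

Let $R=\lfloor h/|\eta|\rfloor\le2\Gamma$. By (3.2), $|\alpha(z)-\alpha(z-R|\eta|)|\ge cn\gamma_h$ for $z\in E_h$. The triangle inequality then gives

$$\|\alpha-\alpha(\cdot-\eta)\|_k\ge cR^{-1}n\gamma_h|E_h|^{1/k}.$$

As $x$ runs over $[0,1-h]$, the point $z$ covers $[0,1]$ except for an interval of length at most $2h$. Hence (S3) and (3.1) yield

$$\mathbf ET_k+C\gtrsim\Gamma^{-3}n^kh^{a_k},\qquad\mathbf EG_k\lesssim n^k(h^{k-1}+h^{a_k}).$$

By the definition of $b_k$,

$$n^kh^{a_k}\ge n^kh^{b_k}\ge\Gamma^7,\qquad\frac{(n^kh^{a_k})^2}{n^k(h^{k-1}+h^{a_k})}\ge\frac{n^kh^{b_k}}2\ge\frac{\Gamma^7}2.$$

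Thus $\mathbf ET_k+C\gtrsim\Gamma^{1/2}\big((\mathbf EG_k)^{1/2}+1\big)$. For large $\kappa$, (3.7) gives $T_k>6\sqrt{\ell G_k}$. ∎

By Lemmas 4.2–4.4, every $\nu\in\mathcal C_n$ with $\nu\ge2\theta/3$ has $|\eta|\le C\Gamma^Cn^{-\rho}$. Since $|\nu-\theta|=\nu|\eta|/L$, the first assertion of part (ii) follows. On the event $\theta\in\mathcal C_n$ it also bounds $\sup\mathcal C_n-\theta$, and hence $|\hat\tau_n-\tau|$. Theorem 2.1 is proved.

## 5. Proof of Theorem 2.2

We draw the shape at random and show that two nearby frequencies give almost the same law of $N$. This takes two lemmas.

Let $\varphi(u)=2\sin^2(\pi u)\,\mathbf I(0\le u\le1)$. Let $\varphi_h$ be the 1-periodic extension of $h^{-1}\varphi(\cdot/h)$ from $[0,1)$. For $j\ge1$ put

$$h_j=2^{-j},\qquad p_j=h_j^\beta,\qquad m_j=h_j^{-d}+j^2,\qquad v_j=\frac1{j(j+1)}.$$

Let $Y_j$ be independent homogeneous Poisson processes on the circle with mean sizes $m_j$. Define

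$$f(x)=\sum_{j\ge1}\Big(v_j+p_j\sum_{y\in Y_j}\varphi_{h_j}(x-y)\Big).\tag{5.1}$$

We call the $j$th summand *layer $j$*, and its bumps *pulses*. Since $d<\beta$, $f$ is almost surely integrable.

**Lemma 5.1. (The random shape belongs to the class)**

*$\mathbf P(f\in\mathcal F(\beta,d,M))\to1$ as $M\to\infty$.*

**Proof:** The classes increase with $M$, so we show that almost surely $f$ belongs to one of them. Each pulse contributes to $f_1$ a nonzero term with an independent uniform argument. Hence $f_1\ne0$ almost surely.

Let $h=2^{-j}$. The variable $D_h(x)$ is a centred Poisson integral. A pulse of width $g$ contributes at most $Cg^\beta\min(1,h^2/g^2)\le Ch^\beta$, and only if its position lies in a set of measure at most $3\max(g,h)$. Since $0<2\beta-d<3$,

$$\mathbf ED_h(x)^2\le C\sum_im_ih_i^{2\beta}\min(1,h^4/h_i^4)\max(h_i,h)\le Cj^2h^{2\beta+1-d}.$$

Markov's inequality and the Borel–Cantelli lemma give (S2), with factor $j^4$, for all large $j$.

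Bernstein's inequality gives $\mathbf P(|D_h(x)|>j^3h^\beta)\le Ce^{-cj^3}$. The same bound holds for $A_{h^2}(x)$, whose mean is at most $Ch^2$ and to which each pulse contributes at most $Ch^{2\beta_0}\le Ch^\beta$. Apply both bounds on the grid $h^2\mathbf Z$. Between grid points, $D_h$ changes by at most four times the largest mass of a grid interval. This gives (S1) for all large $j$.

For (S3), condition on all layers except layer $j+1$. Only points of $Y_{j+1}$ in $[x-2h,x+h]$ affect $D_h(x)$. Consider two events: this arc contains no point; or it contains exactly one point, which lies in $[x,x+h/2]$. Since $m_{j+1}h\le C$, both have probability at least $cm_{j+1}h$. The corresponding values of $D_h(x)$ differ by $p_{j+1}$, so on one of these events $|D_h(x)|\ge p_{j+1}/2$.

Let $X$ be the measure of $\{x:|D_h(x)|\ge p_{j+1}/2\}$. Conditionally, $\mathbf EX\ge cm_{j+1}h$. Values of $D_h$ at distance more than $3h$ are conditionally independent, so $\operatorname{Var}X\le6h\,\mathbf EX$. Thus $\mathbf P(X<\mathbf EX/2)\le C/m_{j+1}$, which is summable. This gives (S3) for all large $j$. ∎

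Now let $\theta_0=1$ and $\theta_1=1+\delta/n$, with $0<\delta\le1$ and $n$ large. Under (5.1), $N$ is a superposition of independent processes, one for each layer. Fix a layer and drop the index from $h,p,m,v$. Let $\mathrm{TV}_j$ be the total variation distance between the laws of its process under $\theta_0$ and $\theta_1$. Put

$$\Delta=\min(1,\delta/h),\qquad\sigma=\frac{np^2}{vh}.$$

**Lemma 5.2. (The information in one layer)**

*Even if the pulse positions are also observed,*

$$\mathrm{TV}_j^2\le C\Delta^2m\min(np,\sigma).\tag{5.2}$$

*If they are not observed, then for every $k_0\in\{1,2,\dots,\infty\}$,*

$$\mathrm{TV}_j^2\le C\Delta^2\Big(m^2h\sum_{i=2}^{k_0}\frac{(C\sigma)^i}{i!}+m(2np)^{k_0+1}\Big),\tag{5.3}$$

*where the last term is omitted when $k_0=\infty$.*

**Proof:** For $a=0,1$ let $\psi_{a,y}(t)=\varphi_h(\theta_at-y)$ on $[0,n]$. Its integral is at most $n+1$, and its support has measure at most $(n+1)h$. Both $\varphi$ and $\sqrt\varphi$ are Lipschitz. Hence $|\psi_{0,y}-\psi_{1,y}|\le C\Delta/h$ and

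$$\int\big(\sqrt{\psi_{0,y}}-\sqrt{\psi_{1,y}}\big)^2\le Cn\Delta^2,\qquad\int(\psi_{0,y}-\psi_{1,y})^2\le\frac{Cn\Delta^2}h.\tag{5.4}$$

For Poisson processes with intensities $\lambda_0,\lambda_1$, the Hellinger affinity is $\exp(-\mathcal H/2)$, where $\mathcal H=\int(\sqrt{\lambda_0}-\sqrt{\lambda_1})^2$. Their squared total variation distance is therefore at most $\mathcal H$.

Given the pulse positions, $\mathcal H$ is bounded by each of

$$p\sum_{y\in Y_j}\int\big(\sqrt{\psi_{0,y}}-\sqrt{\psi_{1,y}}\big)^2\qquad\text{and}\qquad\frac{p^2}v\int\Big(\sum_{y\in Y_j}(\psi_{0,y}-\psi_{1,y})\Big)^2.$$

The last inner sum is centred, because $\int_0^1\psi_{a,y}(t)\,dy=1$. Taking expectations and using (5.4) proves (5.2).

For (5.3), generate the points of each pulse as a cluster. Draw a size $k$ from the Poisson law $(\pi_k)$ with mean $2np$. Place each of the $k$ points independently with subprobability density $q_{a,y}=\psi_{a,y}/(2n)$, and discard it with the remaining probability, which is at least $1/4$. The clusters of size greater than $k_0$, those of size at most $k_0$, and the background process $\Pi$ of rate $v$ are independent.

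*Large clusters.* Reveal their positions, sizes and points. By (5.4) and the Cauchy–Schwarz inequality, the squared Hellinger distance for one point, including the outcome that it is discarded, is at most $C\Delta^2$. For a cluster of size $k$ it is at most $Ck\Delta^2$. The clusters form a Poisson process, so their squared total variation distance is at most

$$Cm\Delta^2\sum_{k>k_0}k\pi_k\le Cm\Delta^2(2np)^{k_0+1}.\tag{5.5}$$

*Small clusters.* Let $U_{k,q}$ be the density, relative to the law of $\Pi$, of $\Pi$ together with a cluster of size $k$ drawn from $q$. For $z>0$, the mixture $\sum_ke^{-z}z^kU_{k,q}/k!$ is the likelihood ratio of the Poisson intensity $v+zq$. Taking expectations under $\Pi$,

$$\sum_{k,k'}\frac{z^kz'^{k'}}{k!\,k'!}\mathbf E\,U_{k,q}U_{k',q'}=\exp\Big(z+z'+\frac{zz'}v\int qq'\Big).$$

Comparing coefficients, with $(k)_i=k(k-1)\cdots(k-i+1)$, gives

$$\mathbf E\,U_{k,q}U_{k',q'}=\sum_{i\ge0}\frac{(k)_i(k')_i}{i!}\Big(\frac1v\int qq'\Big)^i.\tag{5.6}$$

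Define

$$U^a=\sum_{k\le k_0}\pi_k\int_0^1U_{k,q_{a,y}}\,dy,\qquad R_i^a(t_1,\dots,t_i)=\int_0^1\prod_{l=1}^i\psi_{a,y}(t_l)\,dy.$$

Let $c_i=\sum_{k\le k_0}\pi_k(k)_i$. Then $c_i\le(2np)^i$, and $c_i=0$ for $i>k_0$. From (5.6),

$$\mathbf E(U^0-U^1)^2=\sum_{i\ge0}\frac{c_i^2}{i!\,(2n)^{2i}v^i}\int_{[0,n]^i}(R_i^0-R_i^1)^2.$$

The terms $i=0,1$ vanish, since $R_0^a=R_1^a=1$. For $i\ge2$ we have $|R_i^0-R_i^1|\le C^i\Delta h^{1-i}$. The support of each $R_i^a$ has measure at most $n(Cnh)^{i-1}$, because all $i$ phases must lie within $h$ of each other. Consequently

$$\mathbf E(U^0-U^1)^2\le\Delta^2h\sum_{i=2}^{k_0}\frac{(C\sigma)^i}{i!}.\tag{5.7}$$

The number of small clusters has the same law under both frequencies, with mean $mc_0$. Given this number, change the clusters from frequency $\theta_0$ to $\theta_1$ one at a time. The law of $\Pi$ together with one small cluster has density $U^a/c_0$. Adding the other, independent, clusters cannot increase total variation, so each change costs at most $\mathbf E|U^0-U^1|/c_0$.

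The background and the small clusters thus contribute at most $m\,\mathbf E|U^0-U^1|$ to $\mathrm{TV}_j$. Combining (5.7) with (5.5) proves (5.3). ∎

We now take $\delta=n^{-\rho}/\Gamma$ and show that $\sum_j\mathrm{TV}_j\to0$.

With $k_0=1$, (5.3) gives $\mathrm{TV}_j^2\le Cj^2n^2h^{a_2}$. So the layers $j>Q\log n$ contribute $o(1)$ for a large constant $Q$. For the remaining layers, $m\lesssim h^{-d}$ and $1/v\lesssim1$.

Put $h_*=n^{-1/b}$. Call a layer *coarse* if $\beta<1$ and $h\ge h_*$, or if $\beta\ge1$ and $\sigma\ge1$. A coarse layer has $h\gtrsim h_*$. Since $b-d<2$, (5.2) gives

$$\mathrm{TV}_j^2\lesssim\delta^2nh^{b-d-2}\lesssim\delta^2n^{2\rho_1}\le\Gamma^{-2}.$$

All other layers have $h\le h_*$, and we apply (5.3) as follows.

- If $\beta\ge1$, take $k_0=\infty$. As $\sigma<1$ and $a_2\ge1$,
$$\mathrm{TV}_j^2\le C\Delta^2m^2h\sigma^2\lesssim\Delta^2n^2h^{b_2}.$$

- If $\beta<1$, let $k_0$ be the largest integer $k$ with $a_k\ge k-1$. It exists because $a_1>0$ and $a_k-k$ decreases to $-\infty$. For $k\le k_0$ we have $m^2h\sigma^k\lesssim n^kh^{2a_k-k+1}=n^kh^{b_k}$. Also $a_{k_0+1}=b_{k_0+1}$. Hence
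$$\mathrm{TV}_j^2\lesssim\sum_{k=2}^{k_0+1}\Delta^2n^kh^{b_k}.$$

Consider any term $\Delta^2n^kh^{b_k}$ occurring here. If $b_k\ge2$, Lemma 3.1(i) bounds it by

$$\delta^2n^kh_*^{b_k-2}\le\delta^2n^kh_*^{kb-d-2}=\delta^2n^{2\rho_1}\le\Gamma^{-2}.$$

If $b_k<2$, then $k\le3$. Indeed, $4\le k\le k_0+1$ would imply $b_k\ge a_k>a_{k-1}\ge k-2\ge2$. Since $\Delta^2h^{b_k}\le\delta^{b_k}$ and $\rho\ge\rho_k$, the term is at most $n^k\delta^{b_k}\le\Gamma^{-b_k}$.

Thus $\mathrm{TV}_j\lesssim\Gamma^{-c}$ for all $j\le Q\log n$. For large $\kappa$ the sum over all layers tends to zero, and so does the total variation distance between the two laws of $N$.

The two periods differ by at least $\delta/(2n)$. For any estimator, the probability of an error of at least $\delta/(4n)$, averaged over (5.1) and the two frequencies, is therefore at least $1/2-o(1)$. By Lemma 5.1, for $M\ge M_0$ the class has prior probability at least $9/10$. The supremum over the class is then at least $2/5-o(1)$, which proves Theorem 2.2.

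## 6. Proof of Theorem 2.3

For the upper bound, keep the Fourier tests. In the derivative tests use the known function $s=\operatorname{sign}(D_h)\,\mathbf I_{E_h}$, extended periodically. Lemmas 3.3, 4.1 and 4.2 remain valid, and (4.3) holds by definition.

Suppose that $(\Gamma^3/n)^{\rho^*}\le|\eta|\le n^{-1/4}$, and let $h$ be the least dyadic number not below $\Gamma|\eta|$. Then $h$ is admissible, $nh^{b-d}\ge\Gamma^3$ and $|\eta|/h\ge1/(2\Gamma)$. So (4.2) holds, and Step 2 in the proof of Lemma 4.3 shows that $\nu$ is rejected. The error bound follows as at the end of Section 4.

For the lower bound, use (5.1) and reveal all pulse positions, and hence $f$. Take $\delta=n^{-\rho^*}/\Gamma$. By (5.2) and $0<b-d<2$, the total variation distance between the two joint laws of $(f,N)$ is at most

$$C\sum_jj^2\min(1,\delta/h_j)\,(nh_j^{b-d})^{1/2}\lesssim(n\delta^{b-d})^{1/2}=\Gamma^{-(b-d)/2}.$$

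For large $\kappa$ this tends to zero, and the last paragraph of Section 5 applies. The comparison of $\rho$ with $\rho^*$ is Lemma 3.1(iii). ∎
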